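\documentclass[11pt]{amsart}
\usepackage{amsthm,amssymb,amsmath,a4wide}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the number of multiple eigenvalues of random recursive trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dadedzi and Wagner proved that the multiplicity of a fixed totally real algebraic integer $\alpha$ in the adjacency spectrum of a random recursive tree on $n$ vertices is asymptotically normal, with mean asymptotic to $\mu_\alpha n$ for some $\mu_\alpha>0$. We show that the $j$-th largest of the constants $\mu_\alpha$ is $j^{-2+o(1)}$, and that the tree has $n^{1/2+o(1)}$ distinct multiple eigenvalues with high probability. In particular, a normal approximation can be valid for at most $n^{1/2+o(1)}$ eigenvalues at a time. The upper bounds rest on an incidence theorem. The lower bounds come from a construction of trees in which a single eigenvalue encodes a long sequence of rational functions.
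\end{abstract}

\maketitle

\section{Introduction}

Multiple eigenvalues are a conspicuous feature of sparse graphs. They arise whenever two subtrees with a common eigenvalue hang from the same vertex, and they produce the spikes that one sees in the eigenvalue histogram of a large random tree.

\medskip

Golinelli \cite{Gol} investigated these spikes numerically for uniformly random labelled trees, and attributed most of the mass of a spike to pairs of small subtrees of this kind. Bhamidi, Evans and Sen \cite{BES} proved for many models that the spectral distribution has a deterministic limit with a dense set of atoms. Salez showed that every totally real algebraic integer is a tree eigenvalue \cite{Sal15}, and expressed the mass of an atom of a unimodular random tree in terms of the supports of its eigenvectors \cite{Sal20}.

\medskip

We consider the random recursive tree $\Rec_n$, in which each vertex $i\in\{2,\ldots,n\}$ independently picks a uniformly random parent in $\{1,\ldots,i-1\}$. All eigenvalues in this paper are adjacency eigenvalues, and $N_\alpha(T)$ is the multiplicity of $\alpha$ in a tree $T$. The closest earlier work is that of Dadedzi and Wagner \cite{DW}. For each fixed totally real algebraic integer $\alpha$, they proved a central limit theorem for $N_\alpha(\Rec_n)$ and showed that
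\[\mu_\alpha=\lim_{n\to\infty}\frac{\Ex N_\alpha(\Rec_n)}{n}\]
is positive. This constant is the mass of the limiting spectral distribution at $\alpha$. They determined $\mu_0$, but pointed out that the other constants are hard to compute and that their general lower bound is weak. The inequality $\sum_\alpha\mu_\alpha\le1$ shows that the $j$-th largest constant $\mu_{(j)}$ is $o(1/j)$. We know of no better upper bound in the literature, nor of any polynomial lower bound.

\medskip

Our aim is to find out how many eigenvalues such a theory can cover. Although the individual constants remain elusive, they obey a simple law when taken together (Theorem~\ref{thm:ranked}):
\[\mu_{(j)}=j^{-2+o(1)}.\]
Moreover, if $r\ge2$ and $n/r\to\infty$, then the number of distinct eigenvalues of $\Rec_n$ with multiplicity at least $r$ is
\[(n/r)^{1/2+o(1)},\]
both in expectation and with high probability (Theorem~\ref{thm:count}). It follows that the central limit theorem of \cite{DW} cannot be extended to more than $n^{1/2+o(1)}$ eigenvalues at size $n$ (Corollary~\ref{cor:clt}). For comparison, the number of distinct fringe subtrees of $\Rec_n$ is of order $n/\log n$, as shown by Seelbach Benkner and Wagner \cite{SW}.

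\medskip

The exponent $2$ reflects the two subtrees that must share an eigenvalue. For the upper bound, we have to control the many ways in which a large subtree can inherit an eigenvalue from a small one. For the lower bound, the obstacle is that different trees often have the same eigenvalues: almost every tree has a cospectral mate \cite{Sch}, also in the recursive model \cite{BES}. Counting subtrees therefore says little about the number of eigenvalues. We overcome this by an explicit construction, whose cost in probability is too small to affect the exponent.

\section{Preliminaries}

This section collects the facts on tree spectra and recursive trees that we need, together with three results from other areas.

\subsection{Visible eigenvalues}

Let $T$ be a rooted tree with root branches $T_1,\ldots,T_d$. The \emph{fringe subtree} $T_v$ is formed by $v$ and its descendants, and it is \emph{proper} if $v$ is not the root. Writing $\Psi$ for the characteristic polynomial, we set
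\[g_T(z)=\frac{\prod_i\Psi(T_i,z)}{\Psi(T,z)},\qquad s_T(z)=\sum_{i=1}^d g_{T_i}(z).\]
We use the two standard identities (see \cite{Moh} and \cite[Section 4]{DW})
\begin{equation}\label{eq:g}
g_T(z)=\sum_{\beta}\frac{\theta_\beta^2}{z-\beta}=\frac1{z-s_T(z)},
\end{equation}
where $\beta$ runs over the distinct eigenvalues of $T$ and $\sum_\beta\theta_\beta^2=1$. By induction, $g_T$ is an odd function.

Call $\alpha$ \emph{visible} in $T$ if it is a pole of $g_T$, or equivalently if $s_T(\alpha)=\alpha$. Let $c_\alpha(T)$ be the number of root branches in which $\alpha$ is visible. The poles in \eqref{eq:g} are simple and have positive residues, so they cannot cancel in a sum. Thus $s_T$ has a simple pole at $\alpha$ if $c_\alpha(T)\ge1$, and is finite there otherwise. The next identity is a rooted counterpart of the multiplicity formula in \cite{Sal20}.

\begin{lem}\label{lem:mult}
Put $Z_\alpha(T)=\sum_v\max(c_\alpha(T_v)-1,0)$. Then
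\[N_\alpha(T)=Z_\alpha(T)+\mathbf 1[\alpha\text{ is visible in }T].\]
\end{lem}

\begin{proof}
Reading off the order of $g_T$ at $\alpha$, we get
\[N_\alpha(T)-\sum_iN_\alpha(T_i)=\mathbf 1[\alpha\text{ is visible in }T]-\mathbf 1[c_\alpha(T)\ge1].\]
Sum this over all fringe subtrees, and note that $\alpha$ is visible in exactly $\sum_vc_\alpha(T_v)$ proper ones.
\end{proof}

\subsection{Recursive trees}

The following properties are well known, see \cite{Drm,HJ}.

\begin{enumerate}
\item[(R1)] Removing the edge between $1$ and $2$ cuts $\Rec_n$ into a tree $T'$ containing the root and a tree $T''$. The order $K$ of $T''$ is uniform on $\{1,\ldots,n-1\}$. Given $K$, the two parts are independent random recursive trees.
\item[(R2)] The orders of the root branches are distributed like the cycle lengths of a uniform permutation of $n-1$ elements. Given their orders, the branches are independent random recursive trees. In particular, the expected number of branches of order $i<n$ is $1/i$, and the expected number of ordered pairs of distinct branches of orders $i,i'$ with $i+i'<n$ is $1/(ii')$.
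\item[(R3)] If $\Rec_k$ has a certain property with probability $p$, and $k<n$, then the number of fringe subtrees of $\Rec_n$ of order $k$ with this property has mean $np/(k(k+1))$. If $n>2k$, its variance is at most its mean, by the covariance formula of \cite{HJ} (Theorem 1.13 in the arXiv version).
\end{enumerate}
We sometimes turn $\Rec_n$ into a plane tree by ordering the children of each vertex uniformly at random. If $T$ is a plane tree of order $n$ with outdegrees $d_v$, then (R2) and induction give
\begin{equation}\label{eq:plane}
\Prob(\Rec_n=T)=\prod_v\frac1{d_v!}\prod_{v\ne\text{root}}\frac1{|T_v|}.
\end{equation}

\subsection{Three tools}

The first tool is the Kolmogorov--Rogozin inequality \cite{Rog}, in the following form. If $d$ of the summands in a sum of independent real random variables have no atom larger than $1-c$, then every atom of the sum is $\Oh((cd)^{-1/2})$, with an absolute constant.

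\medskip

The second is a weak form of Dobrowolski's theorem \cite{Dob}. There is a constant $c_0>0$ such that every non-zero algebraic integer of degree $d$ that is not a root of unity has a conjugate of modulus at least $\exp(c_0/d^2)$.

\medskip

The third is the Szemer\'edi--Trotter theorem for curves \cite{PS}. Between at most $M$ points and at most $M$ simple plane curves, any two of which meet at most once, there are $\Oh(M^{4/3})$ incidences. The idea of applying it to sums and products is due to Elekes \cite{Ele}, and the next lemma is a weighted version of a familiar application.

\begin{lem}\label{lem:hyp}
Let $\nu_1,\ldots,\nu_4$ be finitely supported measures on $\R$, each of total mass at most $1$ and with all atoms at most $q\in(0,1]$. Then the product measure of the set $\{(x_1+x_2)(x_3+x_4)=1\}$ is at most $C_0q^{4/3}$, where $C_0$ is absolute.
\end{lem}

\begin{proof}
Let $M=\lfloor1/q\rfloor$. Each $\nu_i$ is a convex combination of measures that give mass $1/M$ to each point of a set $A_i$ with $|A_i|\le M$. By multilinearity it suffices to treat such measures. Solutions with $x_i\in A_i$ are incidences between at most $M^2$ points $(x_1,x_3)$ and at most $M^2$ translates of a hyperbola, indexed by $(x_2,x_4)$. Two distinct translates of the same branch of the hyperbola meet at most once. Treating the two branches separately, we find $\Oh(M^{8/3})$ solutions, each of mass $M^{-4}$.
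\end{proof}

\section{The main theorems}

Both theorems follow from two estimates for the quantities
\[p_n(\alpha)=\Prob(\alpha\text{ is visible in }\Rec_n),\qquad w_\alpha=\sum_{n\ge1}\frac{p_n(\alpha)}{n^{3/2}}.\]
These estimates are proved in Sections~\ref{sec:upper} and~\ref{sec:lower} respectively.

\begin{prop}\label{prop:upper}
For every $\kappa>1$, we have $\sum_\alpha w_\alpha^\kappa<\infty$.
\end{prop}

\begin{prop}\label{prop:lower}
Let $\eps>0$. For every sufficiently large integer $j$, there are at least $j$ real numbers $\alpha$ such that $p_k(\alpha)\ge j^{-1-\eps}$ for some $k=k(\alpha)\le(\log j)^2$.
\end{prop}

Let $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$ be the positive constants $\mu_\alpha$ in decreasing order, with one entry for each $\alpha$.

\begin{thm}\label{thm:ranked}
For the adjacency spectrum of random recursive trees, $\mu_{(j)}=j^{-2+o(1)}$ as $j\to\infty$.
\end{thm}

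\begin{proof}
We have $\max(c-1,0)\le\binom c2$ for integers $c\ge0$. Hence (R2) and (R3) give
\begin{align}
\Ex Z_\alpha(\Rec_n)&\le\frac12\sum_{i+i'<n}\frac{p_i(\alpha)p_{i'}(\alpha)}{ii'}\Big(1+\sum_{k=i+i'+1}^{n-1}\frac n{k(k+1)}\Big)\notag\\
&=\frac n2\sum_{i+i'<n}\frac{p_i(\alpha)p_{i'}(\alpha)}{ii'(i+i'+1)}\le\frac{nw_\alpha^2}4,\label{eq:Z}
\end{align}
since $i+i'\ge2\sqrt{ii'}$. So $\mu_\alpha\le w_\alpha^2$ by Lemma~\ref{lem:mult}. Proposition~\ref{prop:upper} now shows that $j\mu_{(j)}^{\kappa/2}$ is bounded for every $\kappa>1$, which is the upper bound.

Next let $\alpha$ and $k$ be as in Proposition~\ref{prop:lower}. Let $X_\alpha$ count the fringe subtrees of $\Rec_n$ that have exactly two branches, both of order $k$ and both with $\alpha$ visible. Then $N_\alpha(\Rec_n)\ge X_\alpha$ by Lemma~\ref{lem:mult}. For large $j$ and $n>2k+1$,
\begin{equation}\label{eq:X}
\Ex X_\alpha=\frac n{(2k+1)(2k+2)}\cdot\frac{p_k(\alpha)^2}{2k^2}\ge nj^{-2-3\eps}.
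\end{equation}
Thus at least $j$ of the constants $\mu_\alpha$ are at least $j^{-2-3\eps}$.
\end{proof}

In particular, $\sum_\alpha\mu_\alpha^\kappa$ converges for $\kappa>\frac12$ and diverges for $0<\kappa<\frac12$. Also, the atoms other than the $j$ largest have total mass $j^{-1+o(1)}$.

\begin{thm}\label{thm:count}
Let $D_r(T)$ be the number of distinct adjacency eigenvalues of $T$ with multiplicity at least $r$. Suppose that $r=r(n)\ge2$ and $n/r\to\infty$. Then $\Ex D_r(\Rec_n)=(n/r)^{1/2+o(1)}$, and for every $\eps>0$,
\[\Prob\big((n/r)^{1/2-\eps}\le D_r(\Rec_n)\le(n/r)^{1/2+\eps}\big)\to1.\]
\end{thm}

\begin{proof}
Write $x=n/r$. If $N_\alpha\ge r$, then $Z_\alpha\ge r/2$. For $1<\kappa\le2$, Markov's inequality and \eqref{eq:Z} therefore yield
\[\Ex D_r(\Rec_n)\le\sum_\alpha\min(1,xw_\alpha^2)\le x^{\kappa/2}\sum_\alpha w_\alpha^\kappa=\Oh(x^{\kappa/2}).\]
Both upper bounds follow.

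For the lower bounds, take $j=\lfloor x^{1/(2+4\eps)}\rfloor$ numbers from Proposition~\ref{prop:lower}. When $x$ is large, each of them satisfies $n>4k+2$, and $\Ex X_\alpha\ge rj^\eps$ by \eqref{eq:X}. Chebyshev's inequality and (R3) give $\Prob(X_\alpha<r)\le4j^{-\eps}$. By Markov's inequality, $D_r(\Rec_n)\ge j/2$ with probability at least $1-8j^{-\eps}$. Since $\eps$ is arbitrary, the proof is complete.
\end{proof}

\begin{cor}\label{cor:clt}
Let $\eps>0$, and let $n$ be large. For all but at most $n^{1/2+\eps}$ real numbers $\alpha$, the law of $N_\alpha(\Rec_n)$ has Kolmogorov distance at least $\frac15$ from every non-degenerate normal law.
\end{cor}

\begin{proof}
At most $n^{\eps/2}\,\Ex D_2(\Rec_n)\le n^{1/2+\eps}$ numbers satisfy $\Prob(N_\alpha(\Rec_n)\ge2)>n^{-\eps/2}$. For every other $\alpha$, the law has an atom of mass at least $\frac25$ at $0$ or $1$.
\end{proof}

\section{The upper bound}\label{sec:upper}

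\subsection{Eigenvalues that appear for the first time}

Call $T$ \emph{$\alpha$-free} if $\alpha$ is not visible in any proper fringe subtree. In this case $s_T(\alpha)$ is finite. Set
\[a_n=\sup_{\alpha,x\in\R}\Prob\big(\Rec_n\text{ is $\alpha$-free and }s_{\Rec_n}(\alpha)=x\big).\]

\begin{lem}\label{lem:anti}
We have $a_n=\Oh(n^{-C})$ for every $C>0$.
\end{lem}

\begin{proof}
For the cut in (R1), we have
\begin{equation}\label{eq:cut}
s_T(z)=s_{T'}(z)+\frac1{z-s_{T''}(z)}.
\end{equation}
If $T$ is $\alpha$-free, then so are $T'$ and $T''$. In this case, once $s_T(\alpha)$ is prescribed, each of $s_{T'}(\alpha)$ and $s_{T''}(\alpha)$ determines the other. Conditioning on the smaller part gives $a_n\le\max_{n/2\le k<n}a_k$.

\medskip

\textbf{Step 1: $a_n\to0$.} Let $k\ge4$. Consider the two trees whose branches are $k-4$ single vertices and one tree of order $3$. The two rooted trees of order $3$ have the functions $z/(z^2-2)$ and $(z^2-1)/(z^3-2z)$, which never take the same finite value at the same point. So for any $\alpha$ and $x$, one of our two trees lies outside the event that defines $a_k$. Hence $a_k<1$, and
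\[\sup_{k\ge4}a_k=\max(a_4,\ldots,a_7)<1.\]

Now condition on the orders of the branches $T_i$ of $\Rec_n$. Let $Y_i=g_{T_i}(\alpha)$ if $T_i$ is $\alpha$-free and this value is finite. Otherwise, let $Y_i$ be an independent uniform variable on $[0,1]$. The atoms of $Y_i$ are at most $a_{|T_i|}$, and $s_{\Rec_n}(\alpha)=\sum_iY_i$ whenever $\Rec_n$ is $\alpha$-free. By (R2), the number of branches of order at least $4$ tends to infinity in probability. The Kolmogorov--Rogozin inequality thus shows that $a_n\to0$.

\medskip

\textbf{Step 2: a recursive inequality.} Let $A(t)=\sup_{n\ge t}a_n$ for $t>0$. Cut $\Rec_n$ as in (R1), and cut each part again unless it is a single vertex. Given their orders, the pieces are independent random recursive trees. One of them has at least $n/4$ vertices. By conditioning on the others and using \eqref{eq:cut} twice, we see that the event defining $a_n$ has conditional probability at most $A(n/4)$.

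Given $\eta>0$, there is a $\delta\in(0,\frac14)$ such that for large $n$, with probability at least $1-\eta$, there are four pieces $S_1,\ldots,S_4$, all of order at least $\delta n$. Here $T'$ is cut into $S_1,S_2$, and $T''$ into $S_3,S_4$. For an $\alpha$-free tree, the equation $s_T(\alpha)=x$ then becomes
\[\big(x-s_{S_1}(\alpha)-g_{S_2}(\alpha)\big)\big(\alpha-s_{S_3}(\alpha)-g_{S_4}(\alpha)\big)=1.\]
Restrict the law of each of the four random terms to the event that it is finite and that its piece is $\alpha$-free. The resulting measures have atoms at most $A(\delta n)$. By Lemma~\ref{lem:hyp}, we conclude that for large $t$,
\begin{equation}\label{eq:A}
A(t)\le\eta A(t/4)+C_0A(\delta t)^{4/3}.
\end{equation}

\textbf{Step 3: iteration.} For $\eta=\frac14$, Step 1 and \eqref{eq:A} give $A(t)\le\frac12A(\delta t)$ for large $t$. So $A(t)=\Oh(t^{-c})$ for some $c>0$. Given any such $c$, apply \eqref{eq:A} with $\eta=\frac12\cdot4^{-4c/3}$. The function $A^*(t)=t^{4c/3}A(t)$ satisfies $A^*(t)\le\frac12A^*(t/4)+\Oh(1)$, and is therefore bounded. Thus $c$ can be replaced by $4c/3$, and we can repeat this as often as we wish.
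\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $\pi_k(\alpha)$ be the probability that $\Rec_k$ is $\alpha$-free and has $\alpha$ visible, and put $y_\alpha=\sum_k\pi_k(\alpha)$. We have $\pi_k(\alpha)\le a_k$ and $\sum_\alpha\pi_k(\alpha)\le k$. For every $\kappa>1$, Minkowski's inequality and Lemma~\ref{lem:anti} give
\[\Big(\sum_\alpha y_\alpha^\kappa\Big)^{1/\kappa}\le\sum_k\big(ka_k^{\kappa-1}\big)^{1/\kappa}<\infty.\]
It is therefore enough to show for every $\eps\in(0,1)$ that
\begin{equation}\label{eq:p}
p_n(\alpha)\le C_\eps\,y_\alpha^{1-\eps}n^{1/4}\qquad\text{for all $n$ and $\alpha$},
\end{equation}
since this implies $w_\alpha=\Oh(y_\alpha^{1-\eps})$.

\medskip

Fix $\alpha$, drop it from the notation, and set $q_n=\sup_{x\in\R}\Prob(s_{\Rec_n}(\alpha)=x)$. A minimal fringe subtree in which $\alpha$ is visible is $\alpha$-free. By (R3), the probability that $\Rec_n$ has such a subtree is at most $ny$. Hence
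\begin{equation}\label{eq:easy}
p_n\le\min(q_n,ny),\qquad q_n\le a_n+ny.
\end{equation}

Next we condition on $K$ in \eqref{eq:cut}. If $K\le n/2$, then conditioning on $T''$ bounds the probability that $s_T(\alpha)=x$ by $q_{n-K}$. If $K>n/2$, then the case in which $s_{T''}(\alpha)$ is finite contributes at most $q_K$. The other case has probability at most $\sum_{i<K}p_i/i$ by (R2), and it requires the independent event $s_{T'}(\alpha)=x$. Thus
\begin{equation}\label{eq:q}
q_n\le\Ex\,q_{\max(K,n-K)}+\Big(\sum_{i<n}\frac{p_i}i\Big)\Big(\frac1{n-1}\sum_{i<n}q_i\Big).
\end{equation}

In proving \eqref{eq:p}, we may assume that $y$ is positive and smaller than a constant depending only on $\eps$. Put $n_0=\lceil y^{-\eps}\rceil$ and $B=2n_0y\le4y^{1-\eps}$. By Lemma~\ref{lem:anti}, we then have $a_n\le y$ for all $n\ge n_0/2$, and $\sum_ia_i\le n_0/200$. We claim that
\[q_n\le Bn^{1/4}\qquad\text{whenever $n\ge n_0/2$ and }Bn^{1/4}\le\tfrac1{200}.\]
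For $n\le n_0$, this follows from \eqref{eq:easy}. For $n>n_0$, induction and \eqref{eq:easy} give $p_i\le Bi^{1/4}$ and $q_i\le a_i+\frac1{200}$ for all $i<n$. So the two brackets in \eqref{eq:q} are at most $4Bn^{1/4}$ and $\frac1{100}$. Since $\Ex\max(K,n-K)\le3n/4$, Jensen's inequality yields
\[q_n\le\big((3/4)^{1/4}+0.04\big)Bn^{1/4}\le Bn^{1/4},\]
which proves the claim. Together with \eqref{eq:easy} and $p_n\le1$, it shows that $p_n\le200Bn^{1/4}$ for all $n$. This is \eqref{eq:p}. \qed

\section{The lower bound}\label{sec:lower}

Throughout this section, $b$ is a large integer, $m=b^{16}$, and rooted trees of order $b$ are called \emph{blocks}. Let $T_1,\ldots,T_m$ be independent copies of $\Rec_b$, and put
\[\mathbf G=g_{T_1}+\cdots+g_{T_m}.\]
Typical values of this random rational function will serve as the letters of an alphabet. We first show that they can be told apart by evaluating them at an eigenvalue of a path with fewer than $m$ vertices. Copies of this path then allow us to encode a whole word in one eigenvalue. The point is that such a path is much smaller than the $mb$ vertices that make up a letter.

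\medskip

No single value of $\mathbf G$ is likely. By the Perron--Frobenius theorem, the largest eigenvalue $\beta$ of a rooted tree is visible, and the tree is $\beta$-free. If $\mathbf G=G$, then the largest eigenvalue of each $T_i$ is one of the at most $mb$ poles of $G$. Hence, by Lemma~\ref{lem:anti},
\begin{equation}\label{eq:entropy}
\Prob(\mathbf G=G)\le(mb\,a_b)^m\le\tfrac12b^{-\Lambda m},\qquad\text{where }\Lambda=\Lambda(b)\to\infty.
\end{equation}

\subsection{Distinguishing sums by a single value}

Define $u_0=0$, $u_1=1$ and $u_{i+1}=zu_i-u_{i-1}$, so that
\[u_i(\zeta+\zeta^{-1})=\zeta^{i-1}+\zeta^{i-3}+\cdots+\zeta^{1-i},\qquad u_i(2\cos\vartheta)=\frac{\sin i\vartheta}{\sin\vartheta}.\]
The path $P_i$ of order $i$, rooted at an end, has $g_{P_i}=u_i/u_{i+1}$. For an odd prime $\ell$, the roots of $u_\ell$ are the conjugates of $\pm2\cos(\pi/\ell)$, and they have degree $(\ell-1)/2$.

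For distinct primes $\ell,\ell'$, write $i\ell-i'\ell'=1$ with $0<i\le\ell'$ and $0<i'\le\ell$. Now $u_\ell$ divides $u_{i\ell}$, $u_{\ell'}$ divides $u_{i'\ell'}$, and two consecutive terms of the sequence generate the unit ideal of $\Z[z]$. So $u_\ell$ and $u_{\ell'}$ generate the unit ideal as well. The same relation gives $|\sin\vartheta|\le\ell'|\sin\ell\vartheta|+\ell|\sin\ell'\vartheta|$, that is,
\begin{equation}\label{eq:bezout}
\ell'|u_\ell(x)|+\ell|u_{\ell'}(x)|\ge1\qquad(-2<x<2).
\end{equation}

\begin{lem}\label{lem:inject}
For large $b$, there are a prime $\ell\in(m/2,m]$ and a set $\mathcal G$ of possible values of $\mathbf G$ with the following properties. We have $\Prob(\mathbf G\in\mathcal G)\ge\frac12$, and for $\alpha_0=2\cos(\pi/\ell)$ the numbers $G(\alpha_0)$, $G\in\mathcal G$, are finite, pairwise distinct and different from $\alpha_0$.
\end{lem}

\begin{proof}
For a block $T$, write $g_T=\psi_T/\phi_T$ in lowest terms, with monic integer polynomials. Let $\mathcal F$ be the set of monic irreducible factors of all the $\phi_T$. Then $|\mathcal F|\le b4^b$, and each $f\in\mathcal F$ has degree at most $b$ and all its roots in $[-\sqrt b,\sqrt b]$. Let $\mathcal L$ be the set of primes in $(m/2,m]$; its size is of order $m/\log m$. For degree reasons, no $u_\ell$ with $\ell\in\mathcal L$ shares a root with a member of $\mathcal F$. In particular, all values $G(\alpha_0)$ are finite.

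For each $f\in\mathcal F$, fix a root $\beta$. For a non-zero algebraic integer $x$ of $\mathbb Q(\beta)$, let
\[\lambda(x)=\log|\operatorname{Norm}(x)|=\sum_{\mathfrak p}v_{\mathfrak p}(x)\log\operatorname{Norm}(\mathfrak p),\]
and let $\lambda_\ell(x)$ be the part of this sum in which the prime ideal $\mathfrak p$ divides $u_\ell(\beta)$. The elements $u_\ell(\beta)$ are pairwise coprime, so $\sum_{\ell\in\mathcal L}\lambda_\ell(x)\le\lambda(x)$. For a block $T$, define
\[\xi_{f,\ell}(T)=\lambda_\ell\Big(\prod_{h\in\mathcal F\setminus\{f\},\ h\mid\phi_T}h(\beta)\Big).\]
Every conjugate of this product has modulus at most $(2\sqrt b)^b\le b^b$. Therefore
\begin{equation}\label{eq:xi}
\sum_{\ell\in\mathcal L}\xi_{f,\ell}(T)\le b^3.
\end{equation}
Call $f$ \emph{good for $\ell$} if
\[\lambda(u_\ell(\beta))\ge b^{13}\qquad\text{and}\qquad\Ex\,\xi_{f,\ell}(\Rec_b)\le b^{-4}.\]

\textbf{Step 1: choosing $\ell$.} If all roots of $f$ lie in $[-2,2]$, then by Kronecker's theorem $f$ is the minimal polynomial of $2\cos(2\pi/d)$ for some $d$ with $\varphi(d)\le2b$. There are $\Oh(b^2)$ such polynomials.

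Let $f$ be any other member of $\mathcal F$. By Dobrowolski's theorem, it has a root $\zeta+\zeta^{-1}$ with $|\zeta|\ge\exp(c_0/(4b^2))$. Since the root is real, so is $\zeta$, and thus $|u_\ell|\ge|\zeta|^{\ell-1}$ at this root. At every other root of modulus at least $2$, we have $|u_\ell|\ge1$. At a root in $(-2,2)$, \eqref{eq:bezout} shows that $|u_\ell|\ge1/(2m)$ for all but at most one $\ell\in\mathcal L$. So for all but at most $b$ primes in $\mathcal L$,
\[\lambda(u_\ell(\beta))\ge\frac{c_0(\ell-1)}{4b^2}-b\log(2m)\ge b^{13}.\]
By \eqref{eq:xi}, the second condition for being good fails for at most $b^7$ primes.

The product $\prod_{i\le m}\phi_{T_i}$ has at most $mb$ distinct irreducible factors. Averaging over $\mathcal L$, we find a prime $\ell$ for which the expected number of these factors that are not good is at most
\[\Oh(b^2)+\frac{mb(b+b^7)}{|\mathcal L|}=\Oh(b^8\log b).\]
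We fix this prime.

\medskip

\textbf{Step 2: choosing $\mathcal G$.} Call an $m$-tuple of blocks $(T_1,\ldots,T_m)$ \emph{regular} if at most $b^9$ distinct irreducible factors of $\prod_i\phi_{T_i}$ are not good, and if
\[\sum_{i=1}^m\xi_{f,\ell}(T_i)\le2b^{12}\qquad\text{for every good }f\in\mathcal F.\]
For random blocks, the first condition holds with probability $1-o(1)$ by Markov's inequality. The sum in the second has mean at most $b^{12}$ and independent terms in $[0,b^3]$. By Hoeffding's inequality and a union bound, the second condition fails with probability at most $b4^be^{-2b^2}$. Let $\mathcal G$ be the set of sums $\sum_ig_{T_i}$ over regular tuples. Then $\Prob(\mathbf G\in\mathcal G)=1-o(1)$.

\medskip

\textbf{Step 3: injectivity.} Suppose that two regular tuples have sums $G\ne\tilde G$ with $G(\alpha_0)=\tilde G(\alpha_0)$. Write $G-\tilde G=F/Q$ in lowest terms with $Q$ monic. Then $F\in\Z[z]$ and $\deg F<\deg Q$. Moreover, $Q$ is a product of distinct members of $\mathcal F$, each of which divides $\phi_T$ for one of the $2m$ blocks $T$ involved.

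As $G-\tilde G$ is odd, $F$ vanishes at $\pm\alpha_0$. Hence $u_\ell$ divides $F$ in $\Z[z]$. It follows that $\deg Q\ge\ell$, so $Q$ has more than $b^{15}/2$ irreducible factors. At most $2b^9$ of them are not good, and at most $2mb/b^3=2b^{14}$ of them divide $\phi_T$ for more than $b^3$ of the $2m$ blocks. We can thus pick a good factor $f$ of $Q$ that divides $\phi_T$ for at most $b^3$ of the blocks.

Let $\beta$ be its chosen root, and let $\Delta$ be the product of the derivatives $\phi_T'(\beta)\ne0$ over these blocks. The residue $\rho\ne0$ of $G-\tilde G$ at $\beta$ is a sum of terms $\pm\psi_T(\beta)/\phi_T'(\beta)$, so $\rho\Delta$ is an algebraic integer. The conjugates of $\rho$ are residues of $G-\tilde G$, and have modulus at most $m$. The conjugates of $\phi_T'(\beta)$ and $f'(\beta)$ have modulus at most $b^b$. Consequently,
\[\lambda\big(\rho\Delta f'(\beta)\big)\le b\big(\log m+(b^3+1)b\log b\big)\le b^6.\]
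Since $F(\beta)=\rho Q'(\beta)$, we have
\[F(\beta)\Delta=\rho\Delta f'(\beta)\prod_{h\in\mathcal F\setminus\{f\},\ h\mid Q}h(\beta).\]
The left side is a non-zero multiple of $u_\ell(\beta)$. Applying $\lambda_\ell$ and using the regularity of both tuples, we obtain $b^{13}\le b^6+4b^{12}$, which is false for large $b$.

Finally, at most one $G\in\mathcal G$ has $G(\alpha_0)=\alpha_0$. We delete it, which by \eqref{eq:entropy} changes the probability by $o(1)$.
\end{proof}

\subsection{A neighbourhood of the path eigenvalue}

We keep $\ell$, $\alpha_0$ and $\mathcal G$ fixed, and write
\[P=P_{\ell-1},\qquad\sigma=e^{-b^{34}},\qquad I=\{z\in\R:0<|z-\alpha_0|\le e^{-b^{35}}\}.\]
Note that $\alpha_0$ is visible in $P$.

\begin{lem}\label{lem:sep}
Let $b$ be large and $z\in I$. For all distinct $G,\tilde G\in\mathcal G$, the values $G(z)$ and $g_P(z)$ are finite, and
\[|G(z)-\tilde G(z)|\ge\sigma,\qquad|z-G(z)|\ge\sigma,\qquad|g_P(z)|\ge10/\sigma.\]
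\end{lem}

\begin{proof}
Put $M=e^{b^{18}}$, and let $F$ be an integer polynomial bounded by $M$ on the complex disc of radius $2b$ about $0$. Cauchy's estimate gives $|F'|\le M$ on $[-3,3]$. If $F(\alpha_0)\ne0$, then its norm is a non-zero integer, so $|F(\alpha_0)|\ge M^{-m/2}$. In this case,
\[M\ge|F(z)|\ge e^{-b^{34}/2}-Me^{-b^{35}}\ge M\sigma\qquad(z\in I).\]
This applies to the numerators and the monic denominators of $G-\tilde G$ and $z-G$, in lowest terms. Indeed, none of them vanishes at $\alpha_0$, and on the boundary of the disc the denominators are at most $(3b)^{2mb}$ while the functions are at most $2m+2b$. The statements about $G$ and $\tilde G$ follow.

The polynomials $u_{\ell-1}$ and $u_\ell$ are also bounded by $M$ on the disc. Thus $|u_{\ell-1}(z)|\ge M\sigma$ and $|u_\ell(z)|\le Me^{-b^{35}}$ on $I$. None of the roots $2\cos(i\pi/\ell)$ of $u_\ell$ lies in $I$. So $g_P(z)$ is finite, and its modulus is at least $\sigma e^{b^{35}}\ge10/\sigma$.
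\end{proof}

To force an eigenvalue into $I$, we compute with the values of the functions $g_T$ at a fixed algebraic number, a device also used by Salez \cite{Sal15}.

\begin{lem}\label{lem:H}
For large $b$, some rooted tree $H$ with $|H|\le b^{52}$ has a visible eigenvalue $\alpha_1\in I$.
\end{lem}

\begin{proof}
Let $H_0$ be a single vertex. The root of $H_{i+1}$ has two branches. One is $P_{\ell-3}$, and the other is obtained from $H_i$ by twice placing a new root above the old one. Then $|H_i|=1+i\ell$.

Let $x_i=g_{H_i}(\alpha_0)$, and let $\iota$ be the M\"obius map $x\mapsto1/(\alpha_0-x)$ of $\R\cup\{\infty\}$. Since $g_{P_{\ell-3}}(\alpha_0)=\alpha_0-1/\alpha_0$, \eqref{eq:g} gives
\[x_{i+1}=\frac1{1/\alpha_0-\iota(\iota(x_i))}=\alpha_0+\alpha_0^2(x_i-\alpha_0).\]
So $x_i=\alpha_0+\alpha_0^{2i}(1/\alpha_0-\alpha_0)$. Take $H=H_i$ with $i=b^{35}$. As $\alpha_0^2>3$, the value $g_H(\alpha_0)$ is finite and has modulus at least $e^{b^{35}}$. By the partial fraction expansion in \eqref{eq:g}, $g_H$ has a pole in $I$.
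\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $b=\lfloor(\log j)^{1/60}\rfloor$. Give each letter $G\in\mathcal G$ the weight $\omega(G)=\Prob(\mathbf G=G\mid\mathbf G\in\mathcal G)$. Every block has probability at least $1/(b-1)!$. Together with \eqref{eq:entropy}, this shows that
\[e^{-b^{18}}\le\omega(G)\le b^{-\Lambda m}.\]
The weight of a word is the product of the weights of its letters. Let $\mathcal W$ be the set of words of weight at most $1/j$ whose proper prefixes all have weight greater than $1/j$. No word in $\mathcal W$ is a prefix of another, and their weights sum to $1$. Hence $|\mathcal W|\ge j$. A word $W\in\mathcal W$ of length $J$ satisfies
\begin{equation}\label{eq:word}
\omega(W)\ge\frac{e^{-b^{18}}}j,\qquad J\le1+\frac{\log j}{\Lambda m\log b}.
\end{equation}

\textbf{The trees.} We define a \emph{chain} for a non-empty word recursively. Let the word be $GW$, with first letter $G$. The branches at the root of the chain are $m$ blocks whose functions sum to $G$, followed by one further branch. The root of this last branch carries a copy of $P$ and, if $W$ is non-empty, a chain for $W$. All chains for a word $W$ have the same function $g$, which we denote by $h_W$. With $h_\emptyset=0$,
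\begin{equation}\label{eq:chain}
h_{GW}(z)=\cfrac1{z-G(z)-\cfrac1{z-g_P(z)-h_W(z)}}.
\end{equation}
A \emph{tree of type $W$} consists of a root with three branches: $P$, the tree $H$ of Lemma~\ref{lem:H}, and a chain for $W$.

For every such tree, $s_T=g_P+g_H+h_W$ has poles at $\alpha_0$ and $\alpha_1$. Between two consecutive poles, $z-s_T(z)$ runs from $-\infty$ to $+\infty$. So we can choose a number $\alpha(W)$ strictly between $\alpha_0$ and $\alpha_1$ that is visible in all trees of type $W$. It lies in $I$, and
\begin{equation}\label{eq:read}
h_W(z)=z-g_P(z)-g_H(z)\qquad\text{at }z=\alpha(W),
\end{equation}
where all terms are finite.

\medskip

\textbf{The eigenvalue determines the word.} We use a ping-pong argument. Fix $z\in I$. If $|h_W(z)|\le2/\sigma$, then Lemma~\ref{lem:sep} shows that the inner fraction in \eqref{eq:chain} is non-zero and has modulus at most $\sigma/5$. It follows that $0<|h_{GW}(z)|\le2/\sigma$. By induction, these bounds hold for all words.

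Now suppose that $h_{GW}(z)=h_{\tilde G\tilde W}(z)$. Then $|G(z)-\tilde G(z)|\le2\sigma/5$. Lemma~\ref{lem:sep} forces $G=\tilde G$, and \eqref{eq:chain} gives $h_W(z)=h_{\tilde W}(z)$. Repeating this, we see that of two words with the same value at $z$, one is a prefix of the other. So $W\mapsto h_W(z)$ is injective on $\mathcal W$ for each $z\in I$. The right side of \eqref{eq:read} depends only on $z$. Hence the numbers $\alpha(W)$, $W\in\mathcal W$, are pairwise distinct.

\medskip

\textbf{The probability.} By \eqref{eq:word}, the common order $k$ of the trees of type $W\in\mathcal W$ satisfies
\[k=\ell+|H|+J(mb+\ell+1)\le(\log j)^2.\]
In particular, $\log k=\Oh(\log b)$. The number of edges that do not lie within one of the $Jm$ blocks is $S=\ell-1+|H|+J(m+\ell+1)$. Uniformly in $W$,
\[S\log k=\Oh\Big(b^{52}\log b+\frac{\log j}\Lambda\Big)=o(\log j).\]

We regard the trees of type $W$ as plane trees, with a fixed ordering outside the blocks and arbitrary orderings within them. In \eqref{eq:plane}, the factorials belonging to vertices outside the blocks have a product of at most $k^S$. The same bound holds for the product of the factors $|T_v|$ at the lower ends of our $S$ edges. What remains of \eqref{eq:plane} is the product of the probabilities of the blocks. Summing over all choices of blocks for $W=G_1\cdots G_J$, we obtain
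\[p_k(\alpha(W))\ge k^{-2S}\prod_{i=1}^J\Prob(\mathbf G=G_i)\ge k^{-2S}2^{-J}\omega(W)\ge j^{-1-o(1)},\]
uniformly in $W\in\mathcal W$. Since $|\mathcal W|\ge j$, the proposition follows. \qed

\section{Further questions}

Our results determine the exponents but not the lower-order factors. It would be interesting to know whether $\Ex D_2(\Rec_n)$ differs from $\sqrt n$ by a power of $\log n$, and whether $D_2(\Rec_n)$ is itself asymptotically normal. We also do not address the total mass $\sum_\alpha\mu_\alpha$ here.

\medskip

The central limit theorems in \cite{DW} cover binary increasing trees and Laplacian eigenvalues too, and we have not proved analogues of our theorems in those settings. For binary trees, the construction would need a new ingredient, since the sums in Lemma~\ref{lem:inject} are formed at vertices of large degree.

\end{document}
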